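\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\title{Learning Product Rankings at a Cost of Two Clicks per Fake User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns its product ranking from clicks can be misled by sellers who hire fake users. We determine how much engagement one fake user can cost a platform that does not know how many there are. We work in the cascade model with unknown exit probabilities of Golrezaei, Manshadi, Schneider, and Sekar. With $n$ products, $T$ rounds, and $F$ fake users, their FORC algorithm has regret $O((n^2F+\log T)\,P\log(nT))$, where $P$ is the sum of the inverse gaps over all pairs of products. We give an algorithm with regret $O(F+\kappa P\log(nT))$. The factor $\kappa$ is at most $\min\{n,\log(2nT)\}$, and it is constant if the exit probabilities are bounded away from zero or the click probabilities have a bounded sum. The coefficient of $F$ can be made arbitrarily close to two, and we prove that two is the best possible. For lists of known length, where the strongest previously stated bound is $O(nF+n\log(T)/\Delta)$, we replace $nF$ by $O(F)$ with no loss in the logarithmic term. Our algorithms $(i)$ learn only from clicks, crediting each to a single placement, and $(ii)$ add a small bonus to clicks in higher positions.
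\end{abstract}

\noindent\textit{Key words:} product ranking, cascading bandits, fake users, robust learning, regret bounds

\section{Introduction}

Online shoppers rarely scroll far, so a high position is worth a great deal to a seller. When positions are learned from clicks, a seller can try to buy one by paying for fake visits. The harm can outlast the visits: a platform that has been misled keeps showing real customers the wrong products until it notices its error. What matters to the platform is therefore the rate at which fake visits turn into lost engagement. This leads to our question: \emph{how many real clicks must a learning platform lose for each fake user?}

We study it in the model of \citet{GMSS}. Each of $T$ customers sees a ranking of $n$ products with unknown click probabilities $\mu_1>\dots>\mu_n$. A real customer scans downward until she clicks or gives up, and she gives up after position $j$ with an unknown probability $q_j$. Up to $F$ customers are fake, and the platform does not know $F$. The main theorem of \citet{GMSS} states that their FORC algorithm has regret
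\begin{equation}\label{eq:forc}
O\big((n^2F+\log T)\,P\log(nT)\big),\qquad\text{where}\quad P=\sum_{1\le j<i\le n}\frac1{\mu_j-\mu_i}.
\end{equation}
Since $P\ge\binom n2$, this allows one fake user to cost on the order of $n^4\log T$ clicks, and more when gaps are small. Later work treats the special case in which every customer is willing to scan exactly $d$ positions and $d$ is known. There the best stated bounds charge $O(n)$ clicks per fake user, or $O(d)$ at the price of a $\log^2T$ term \citep{Ghaffari}.

\smallskip\noindent\textbf{Summary of Contributions.} We show that the answer is two clicks.
\begin{enumerate}
\item No algorithm that is unaware of $F$ can guarantee regret $cF+o(T)$ with $c<2$, even for two products (Theorem~\ref{thm:lower}).
\item For a known list length, our \emph{Click-Credit Selection} (CCS) algorithm has regret $O(F+\sum_i\log(nT)/\Delta_i)$, where $\Delta_i$ is the gap between product $i$ and the other side of the cutoff (Theorem~\ref{thm:ccs}).
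\item Our main result concerns arbitrary unknown exit probabilities. Our \emph{Click-Credit Ranking with Adaptive Bonuses} (CRAB) algorithm has regret
\[
O\big(F+\kappa P\log(nT)\big),\qquad \kappa=\min\Big\{\frac{\mu_1}{\min_jq_j},\ \sum_i\mu_i,\ \log(2nT)\Big\}
\]
(Theorem~\ref{thm:crab}). All hidden constants are absolute.
\end{enumerate}
For every $c>2$, both algorithms can be tuned to have regret $cF+O(\log T)$ on every fixed instance. Neither needs to observe where a customer exits. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Algorithm & Order of regret, $F$ unknown\\
\midrule
Unknown $q$ & FORC \citep{GMSS} & $n^2FP\log T+P\log^2T$\\
 & CRAB (Theorem~\ref{thm:crab}) & $F+\kappa P\log T$\\
\midrule
Known $d$ & CascadeRAC \citep{Xie} & $(nF+1)\,d\sum_{i>d}\log^2(T)/\Delta_i$\\
 & CascadeCBARBAR \citep{Ghaffari} & $dF+d^2n\log^2(T)/\Delta$\\
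 & M$^2$UCB-V \citep{Ghaffari} & $nF+n\log(T)/\Delta$\\
 & CCS (Theorem~\ref{thm:ccs}) & $F+\sum_i\log(T)/\Delta_i$\\
\bottomrule
\end{tabular}
\caption{Bounds for $T\ge n$, with $\Delta$ the smallest gap. Note that $\kappa=O(\log T)$ and $\sum_i1/\Delta_i\le\min\{n/\Delta,\ (d+1)\sum_{i>d}1/\Delta_i\}$.}\label{tab}
\end{table}

\noindent\textbf{Click-Credit Selection (CCS) Algorithm.} A fake user who scrolls without clicking lowers the estimated click probability of every product she passes. She can click, however, on only one product. We therefore do not estimate click probabilities. Instead, a randomized learner receives credit for clicks and ignores everything else. The difficulty is that clicks are not a linear function of the displayed products, since each product takes customers from those below it. We show that this nonlinearity has a favorable sign: a correctly placed product is clicked least often when all the others are also correctly placed. So the regret of the linear learner bounds the true regret.

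\smallskip\noindent\textbf{Click-Credit Ranking with Adaptive Bonuses (CRAB) Algorithm.} When exit probabilities are small, swapping two neighbors barely changes the total number of clicks, and the learner is slow to settle their order. A bonus for earlier clicks speeds it up. The total bonus must stay small, because fake clicks earn it too. CRAB divides a fixed total among the positions, giving more to those whose occupants have been most uncertain.

\smallskip
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. The lower bound is in Section~\ref{sec:lower}, the two algorithms are in Sections~\ref{sec:ccs} and~\ref{sec:crab}, and Section~\ref{sec:end} lists open questions. Proofs omitted from the main text are given in full in the appendices.

\section{Related Work}\label{sec:related}

\textit{Ranking with Fake Users.} The model is due to \citet{GMSS}. Besides FORC, they give an algorithm, FAR, with regret $O(n^2F+P\log(nT))$ when $F$ is known. Whenever $\kappa=O(1)$, Theorem~\ref{thm:crab} improves on this bound as well, without knowing $F$. \citet{Xie} and \citet{Ghaffari} study corruption in the fixed-length cascade model of \citet{Kveton}. Their protocols, as written, also let the decision to corrupt a round depend on the list shown in that round. Remark~\ref{rem:timing} explains why we exclude this. Our comparisons are with their stated bounds, applied to fake users as modeled here.

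\textit{Learning with Corrupted Data.} \citet{Lykouris} introduced corrupted stochastic bandits, and \citet{Gupta} made the dependence on the corruption additive. For Gaussian bandits with shifted means, \citet{JinZhou} recently showed that the coefficient of the corruption must be at least two. Theorem~\ref{thm:lower} is the counterpart for fake users. The matching upper bounds for rankings are our main contribution.

\textit{Regularized Learning.} Our learner is a form of follow-the-regularized-leader, assembled from known parts. Log-barriers with adaptive coordinate-wise weights appear in \citet{WeiLuo} and \citet{Ito}. \citet{ZLW} regularize at both ends of the unit interval. Bounding the regret in terms of itself is the self-bounding method of \citet{WeiLuo} and \citet{ZS}. These results concern linear rewards and do not cover the cascade model.

\textit{Learning to Rank.} The closest work in technique is \citet{CZL}. Building on \citet{HW}, they run a regularized learner over product--position marginals in the position-based model, where rewards are linear. They charge a misplaced product to one of the two boundaries next to its position, a device we adapt in Lemma~\ref{lem:misplace}. Their bound grows without limit as the examination probabilities of neighboring positions approach each other, which our bonuses prevent. That the optimal ranking minimizes the chance of reaching each position is used by \citet{TopRank} and \citet{GMSS}. What we add is its use to linearize the cascade model, the accounting that charges a fake click only once, and the bonuses.

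\section{Model}\label{sec:model}

There are $n\ge2$ products, labeled so that $\mu_1>\dots>\mu_n$. A ranking $\pi$ puts product $\pi(j)$ in position $j$. We write $[k]=\{1,\dots,k\}$ and $L=\log(2nT)$, so $L>1$. Division by zero gives $+\infty$.

\smallskip\noindent\textbf{Customers' Search Model.} A real customer starts at position one. At position $j$ she clicks and leaves with probability $\mu_{\pi(j)}$. Otherwise she exits with probability $q_j$ and moves on with probability $1-q_j$. These events are independent. Define
\[
Q_j=\prod_{k<j}(1-q_k),\qquad N(S)=\prod_{i\in S}(1-\mu_i),\qquad N_k(\pi)=N(\{\pi(1),\dots,\pi(k)\}).
\]
She clicks at position $j$ with probability $p_j(\pi)=Q_jN_{j-1}(\pi)\mu_{\pi(j)}$, and clicks somewhere with probability $f(\pi)=\sum_jp_j(\pi)$. Let $\pi^\star(j)=j$. Since $[k]$ minimizes $N$ among sets of size $k$,
\[
D_k(\pi):=Q_k\big(N_k(\pi)-N_k(\pi^\star)\big)\ge0 .
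\]
Writing $p_j=Q_j(N_{j-1}-N_j)$ and summing by parts gives, for any numbers $\beta_1,\dots,\beta_n$,
\begin{equation}\label{eq:parts}
\sum_{j=1}^n\beta_j\big(p_j(\pi^\star)-p_j(\pi)\big)=\sum_{k=1}^{n-1}\big(\beta_k-\beta_{k+1}+\beta_{k+1}q_k\big)D_k(\pi).
\end{equation}
In particular $f(\pi^\star)-f(\pi)=\sum_kq_kD_k(\pi)$, so $\pi^\star$ is optimal.

\smallskip\noindent\textbf{Fake Users.} At the start of round $t$, an attacker who knows the instance and the whole past decides whether the user will be fake. It may do so in at most $F$ rounds. The platform then draws its ranking $\pi_t$ using fresh randomness. A fake user sees $\pi_t$, clicks on at most one product of her choice, and otherwise exits wherever she likes. This includes every policy allowed by \citet{GMSS}.

\smallskip\noindent\textbf{Platform's Information and Objective.} The platform knows $n$ and $T$. It does not know $\mu$, the labeling, $F$, or which users are fake. Except in Section~\ref{sec:ccs}, it does not know $q$. It earns one unit per real click. As in \citet{GMSS},
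\[
\reg_T=\sup_{\text{attacker policies}}\Big\{\E[\text{real clicks when $\pi^\star$ is always shown}]-\E[\text{real clicks of the algorithm}]\Big\}.
\]
The first expectation is at most $Tf(\pi^\star)$. So against any fixed policy the regret is at most
\begin{equation}\label{eq:regret}
F+\E\sum_{t\text{ real}}\big(f(\pi^\star)-f(\pi_t)\big).
\end{equation}

\begin{remark}[Timing of the attack]\label{rem:timing}
If the attacker could see $\pi_t$ before deciding to send a fake user, no guarantee of the form $O(F+\log T)$ would be possible with $F$ unknown. The argument is standard \citep[cf.][]{LiuShroff}. Take $q_1=1$ and an algorithm with regret $r$ for click probabilities $(0,\frac12)$. It puts product one first $2r$ times in expectation. Under click probabilities $(1,\frac12)$, send a non-clicking fake user whenever product one is first. With probability at least $\frac12$, a budget $F=\lceil4r\rceil$ lasts for the whole horizon, so the regret is at least $(T-5F)/4$.
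\end{remark}

\section{Unavoidable Cost of Fake Users}\label{sec:lower}

We begin with the limit that our algorithms will meet. Let $n=2$, $q_1=1$, and $0<\eta\le1/10$. Instance $\mathcal I$ has click probabilities $(1,0)$. Instance $\mathcal I'$ has click probabilities $(\frac12-\eta,\frac12+\eta)$, so that the second product is the better one.

\begin{theorem}[A Fake User Can Cost Two Clicks]\label{thm:lower}
Suppose an algorithm has regret $r$ on $\mathcal I'$ when there are no fake users. Then for every budget $F\le T/2$, its regret on $\mathcal I$ satisfies
\[
\reg_T\ge(2-10\eta)F-\frac{r+2}{\eta^2}.
\]
Consequently, if $c<2$, no algorithm that is unaware of $F$ has regret at most $cF+o(T)$ for all $F$ on every instance.
\end{theorem}

\noindent\textbf{(Proof Sketch).} The attacker makes slightly more than half of the users fake, and they click exactly when product two is first. The platform then sees instance $\mathcal I'$ and shows the worthless product for about $2F$ rounds. If the platform never tries product two, the attacker gives up early, so the benchmark loses little. See Appendix~\ref{app:lower}.

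\section{Known List Length: Click-Credit Selection (CCS) Algorithm}\label{sec:ccs}

In this section the platform knows a length $d<n$ with $q_j=0$ for $j<d$ and $q_d=1$. Ties are allowed as long as $\mu_d>\mu_{d+1}$. Let $\Delta_i=\mu_i-\mu_{d+1}$ for $i\le d$ and $\Delta_i=\mu_d-\mu_i$ for $i>d$. We describe the learner in a general form, because Section~\ref{sec:crab} uses it too. Throughout, $\eps\in[0,1]$ is a parameter that limits the bonus.

\smallskip\noindent\textbf{Placements and Credit.} A \emph{credit scheme} has three parts.
\begin{itemize}
\item A finite set $\cE$ of \emph{placements}.
\item A family of \emph{displays} $A\subseteq\cE$, each of which specifies a possibly random ranking. We require that the convex hull $\cX$ of their indicator vectors contains a point $x^\circ\in[\frac1n,1-\frac1n]^{\cE}$.
\item A \emph{credit rule}, which may depend on the past. After a click in round $t$, it either does nothing or gives an amount $r_t\in[1,1+\eps]$ to one placement $e_t$ of the current display.
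\end{itemize}

\noindent\textbf{Ranking Decision.} Algorithm~\ref{alg:cc} keeps a score $G$ for each placement and favors those with high scores. A barrier of weight $\gamma$ keeps the probability of each placement away from zero and one. The weight grows with a counter $V$, which increases mainly when an unlikely placement is clicked. The state changes only after a click. Each update requires one concave maximization over $\cX$, which we assume is solved exactly.

\begin{algorithm}[h]
\caption{\textsc{ClickCredit}}\label{alg:cc}
\begin{algorithmic}[1]
\State \textbf{Input.} A credit scheme and the horizon $T$.
\State \textbf{Initialization.} $G_{1,e}=V_{1,e}=0$ for all $e\in\cE$.
\For{$t=1,\dots,T$}
\State \textbf{Choose Probabilities.} With $\gamma_{t,e}=\sqrt{16+V_{t,e}/L}$, let
\[x_t=\arg\max_{x\in\cX}\ \sum_{e\in\cE}\Big(G_{t,e}\,x_e+\gamma_{t,e}\log\big(x_e(1-x_e)\big)\Big).\]
\State \textbf{Ranking Decision.} Show a random display $A_t$ with $\P(e\in A_t)=x_{t,e}$ for all $e$.
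\State \textbf{Update.} If $e=e_t$ receives credit $r_t$, set $G_{t+1,e}=G_{t,e}+r_t/x_{t,e}$ and $V_{t+1,e}=V_{t,e}+1-x_{t,e}$. All other values stay the same.
\EndFor
\end{algorithmic}
\end{algorithm}

CCS is Algorithm~\ref{alg:cc} with the following scheme. Placements are products, and displays are sets of $d$ products, shown in the first $d$ positions in uniformly random order. Thus $\cX=\{x\in[0,1]^n:\sum_ix_i=d\}$ and $x^\circ_i=d/n$. A clicked product receives $1+\eps$ in position one and $1$ in positions $2,\dots,d$. Other clicks are ignored.

Both of our upper bounds are stated through the function
\begin{equation}\label{eq:R}
R(H)=(2+\eps)F+32\sqrt{FHL}+550\,HL .
\end{equation}
By the AM--GM inequality, $R(H)=O(F+HL)$ and $R(H)\le(2+2\eps)F+(550+256/\eps)HL$.

\begin{theorem}[Known List Length: Regret of CCS]\label{thm:ccs}
For every $F$, the regret of CCS satisfies $\reg_T\le R(H)$, where
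\[
H=\min\Big\{\frac4\eps\sum_{i=1}^n\frac1{\Delta_i},\ \ \frac4{N([d])}\sum_{i=1}^n\frac{\max(\mu_i,\mu_d)}{\Delta_i}\Big\}.
\]
It also satisfies the gap-free bound $\reg_T\le(2+\eps)F+90\sqrt{nTL}$.
\end{theorem}

The logarithmic term cannot be improved in general. Suppose $2\le d\le n/2$, that $d$ products have click probability $1/d$, and that the rest have $1/d-\Delta$. Theorem~4 of \citet{Kveton} shows that on this instance, without fake users, every consistent algorithm has regret $\Omega(n\log(T)/(d\Delta))$ as $T\to\infty$. Here $H\le16n/(d\Delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:ccs}]
We first state three lemmas that hold for general credit schemes. They are proved in Appendix~\ref{app:ccs}.

For $e\in A$, let $c_t(e,A)$ be the expected credit that $e$ receives if $A$ is shown to a real customer in round $t$, and let $W_t(A)=\sum_{e\in A}c_t(e,A)$. Let $f(A)$ be the probability that she clicks. Fix a display $A^\star$ with $f(A^\star)=f(\pi^\star)$, and let $x^\star$ be its indicator vector.

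\begin{definition}[Faithful Scheme]
A scheme is \emph{faithful} if, in every round and for every display $A$,
\begin{align}
c_t(e,A)&\ge c_t(e,A^\star)\quad\text{for all }e\in A\cap A^\star,\label{eq:C1}\\
W_t(A^\star)-W_t(A)&\ge f(A^\star)-f(A).\label{eq:C2}
\end{align}
\end{definition}

Fix an attacker policy. Let $\cF_t$ consist of the history before round $t$ and the decision whether user $t$ is fake. Define
\begin{gather*}
g_{t,e}=\E[c_t(e,A_t)\mid\cF_t,\ e\in A_t],\qquad B=\sum_{e\in\cE}\gamma_{T+1,e},\\
Z=F+1+\E\sum_{t\text{ real}}\langle g_t,x^\star-x_t\rangle .
\end{gather*}
Apart from the term $F+1$, the quantity $Z$ is the regret of the learner in a linear problem with rewards $g_t$.

\begin{lemma}[Linearizing the Regret]\label{lem:linear}
For a faithful scheme, the regret is at most $Z$, and $Z\le(2+\eps)F+18L\,\E[B]$.
\end{lemma}

It remains to control the total barrier weight $B$. We do this by charging the growth of the counters to $Z$ itself.

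\begin{definition}[Admissible Weights]
Weights $w_{t,e}\in[0,1]$, determined by the history before round $t$, are \emph{admissible} if, in every round and for every display $A$,
\begin{equation}\label{eq:adm}
\sum_{e\in A\setminus A^\star}w_{t,e}\,c_t(e,A)+\sum_{e\in A^\star\setminus A}w_{t,e}\,c_t(e,A^\star)\le W_t(A^\star)-W_t(A)+\frac1T .
\end{equation}
\end{definition}

\begin{lemma}[Charging the Counters]\label{lem:charge}
For a faithful scheme and admissible weights,
\[
\E\sum_{t,e}w_{t,e}(V_{t+1,e}-V_{t,e})\le Z.
\]
If moreover the weights are constants $w_e>0$ on a set $\cE'\subseteq\cE$ and $\sum_{e\in\cE'}1/w_e\le H$, then $|\cE'|\le H$ and $\E\sum_{e\in\cE'}\gamma_{T+1,e}\le4|\cE'|+\sqrt{HZ/L}$.
\end{lemma}

\begin{lemma}[Solving for the Regret]\label{lem:solve}
For a faithful scheme, the regret is at most $(2+\eps)F+90\sqrt{|\cE|TL}$. If $\E[B]\le4H+\sqrt{HZ/L}$, it is also at most $R(H)$.
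\end{lemma}

By these lemmas, it suffices to show that the CCS scheme is faithful for $A^\star=[d]$, and to find constant admissible weights with $\sum_i1/w_i\le H$.

\smallskip\noindent\textbf{Faithfulness.} Generate the random order by giving the products independent uniform arrival times in $[0,1]$. Then, dropping the index $t$,
\begin{equation}\label{eq:shapley}
c(i,A)=\mu_i\Big(\frac\eps d+\int_0^1\prod_{l\in A\setminus\{i\}}(1-u\mu_l)\,du\Big).
\end{equation}
The integral is symmetric and nonincreasing in the $d-1$ values $\mu_l$. For $i\le d$, the set $[d]\setminus\{i\}$ holds the $d-1$ largest values other than $\mu_i$. This gives \eqref{eq:C1}. Let $D=\sum_{i\le d}\mu_i-\sum_{i\in A}\mu_i\ge0$. Since $f(A)=1-N(A)$,
\begin{equation}\label{eq:Wd}
W(A^\star)-W(A)=N(A)-N([d])+\eps D/d ,
\end{equation}
which gives \eqref{eq:C2}. Matching the products of $A\setminus[d]$ with those of $[d]\setminus A$ also shows that
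\begin{equation}\label{eq:Dgap}
\sum_{i\in A\setminus[d]}\Delta_i\le D\qquad\text{and}\qquad\sum_{i\in[d]\setminus A}\Delta_i\le D .
\end{equation}

\noindent\textbf{Weights for the First Bound.} Let $\eps>0$. Take $w_i=\eps\Delta_i/4$ for $i>d$, and $w_i=\eps\Delta_i/(2d\,c(i,A^\star))$ for $i\le d$. These are at most one, because $c(i,A^\star)\ge\eps\mu_i/d$.

By \eqref{eq:shapley}, within any display a product with a larger click probability has at least as much expected credit. The expected credits sum to at most two. Since $(\mu_d-\mu_i)^+$ is ordered in the opposite way, Chebyshev's sum inequality and \eqref{eq:Dgap} give
\[
\sum_{i\in A}c(i,A)(\mu_d-\mu_i)^+\le\frac2d\sum_{i\in A}(\mu_d-\mu_i)^+\le\frac{2D}d .
\]
So the first sum in \eqref{eq:adm} is at most $\eps D/(2d)$. By \eqref{eq:Dgap}, so is the second, and \eqref{eq:Wd} shows that the weights are admissible. Chebyshev's sum inequality also gives $\sum_{i\le d}c(i,A^\star)/\Delta_i\le\frac2d\sum_{i\le d}1/\Delta_i$. Hence $\sum_i1/w_i\le\frac4\eps\sum_i1/\Delta_i$.

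\smallskip\noindent\textbf{Weights for the Second Bound.} Let $N([d])>0$, and take $w_i=N([d])\Delta_i/(4\max(\mu_i,\mu_d))\le1$. Since $c(i,\cdot)\le2\mu_i$, \eqref{eq:Dgap} bounds the left side of \eqref{eq:adm} by $N([d])D$. A matched pair $i\in A\setminus[d]$, $l\in[d]\setminus A$ satisfies $(1-\mu_i)/(1-\mu_l)\ge1+\mu_l-\mu_i$. Multiplying over the pairs gives $N(A)\ge N([d])(1+D)$. By \eqref{eq:Wd}, these weights are admissible too.
\end{proof}

\section{Unknown Exit Probabilities: Click-Credit Ranking with Adaptive Bonuses (CRAB) Algorithm}\label{sec:crab}

We return to the full model, where the whole order must be learned and nothing is known about $q$.

\smallskip\noindent\textbf{Placements and Credit.} A placement is now a pair $(i,j)$, meaning that product $i$ is in position $j$. The display for a ranking $\pi$ is $\{(\pi(j),j):j\in[n]\}$. Thus $\cX$ is the set of doubly stochastic matrices, and $x^\circ$ has all entries equal to $1/n$. A ranking with marginals $x_t$ can be drawn from a Birkhoff--von Neumann decomposition.

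\smallskip\noindent\textbf{Adaptive Bonuses.} A click earns one unit, plus a bonus $\omega_{t,k}$ for each $k<n$ such that it falls within the first $k$ positions. The barrier weights at a position record how uncertain the learner has been there. Each position directs a matching share of the bonus to the boundaries above and below it. A further uniform share takes care of positions that customers almost never reach.

\begin{algorithm}[h]
\caption{Click-Credit Ranking with Adaptive Bonuses (CRAB)}\label{alg:crab}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:cc} over rankings, with the following credit rule in round $t$.
\State \textbf{Position Shares.} $B_{t,j}=\sum_i\gamma_{t,(i,j)}$ and $\theta_{t,j}=B_{t,j}/\sum_lB_{t,l}$ for $j\in[n]$.
\State \textbf{Bonuses.} $\omega_{t,k}=\frac\eps3\big(\theta_{t,k}+\theta_{t,k+1}+\frac1n\big)$ for $k\in[n-1]$.
\State \textbf{Credit.} A click at position $j$ gives $\beta_{t,j}=1+\sum_{k=j}^{n-1}\omega_{t,k}$ to $(\pi_t(j),j)$.
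\end{algorithmic}
\end{algorithm}

The bonuses sum to at most $\eps$, so every credit lies in $[1,1+\eps]$. Recall $P$ from \eqref{eq:forc} and $R$ from \eqref{eq:R}, and let $q_{\min}=\min_{j<n}q_j$.

\begin{theorem}[Unknown Exit Probabilities: Regret of CRAB]\label{thm:crab}
Let
\[
\kappa_\eps=\min\Big\{\frac{\mu_1}{q_{\min}},\ \frac1\eps\sum_{i=1}^n\mu_i,\ \frac L\eps\Big\}.
\]
For all exit probabilities and every $F$, the regret of CRAB satisfies $\reg_T\le R(15000\,\kappa_\eps P)$. In particular, for $\eps=1$,
\[
\reg_T=O\Big(F+\kappa_1\sum_{j=1}^n\sum_{i=j+1}^n\frac{\log(nT)}{\mu_j-\mu_i}\Big).
\]
It also satisfies the gap-free bound $\reg_T\le(2+\eps)F+90\,n\sqrt{TL}$.
\end{theorem}

For $T\ge n$ we have $\kappa_1\le3\log T$, and for $T<n$ the regret is trivially below $n$. So up to an absolute constant, the guarantee is at least as good as \eqref{eq:forc} for all parameter values, including $F=0$.

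\begin{proof}[Proof of Theorem~\ref{thm:crab}]
Here $c_t((\pi(j),j),\pi)=\beta_{t,j}\,p_j(\pi)$. If $\pi(j)=j$, then $p_j(\pi)\ge p_j(\pi^\star)$ because $N_{j-1}(\pi)\ge N_{j-1}(\pi^\star)$. This is \eqref{eq:C1}. By \eqref{eq:parts} and $\beta_{t,k+1}\ge1$,
\begin{equation}\label{eq:Wgap}
W_t(\pi^\star)-W_t(\pi)\ge\sum_{k=1}^{n-1}(q_k+\omega_{t,k})D_k(\pi),
\end{equation}
which implies \eqref{eq:C2}. So the scheme is faithful, and Lemma~\ref{lem:solve} gives the gap-free bound.

For the other bound we use four more lemmas, proved in Appendix~\ref{app:crab}. Define
\[
a_{ij}=\frac{\max(\mu_i,\mu_j)}{|\mu_i-\mu_j|}\ \ (i\ne j),\qquad a_{jj}=\max_{i\ne j}a_{ij},\qquad\Gamma_j=\sum_{i=1}^na_{ij}.
\]
All $a_{ij}$ are at least one. The number $\Gamma_j$ measures how hard it is to fill position $j$ correctly.

\begin{lemma}[Cost of a Misplacement]\label{lem:misplace}
Let $\rho_{t,j}\in[0,1]$ be determined by the history before round $t$. Suppose $\rho_{t,j}\le q_k+\omega_{t,k}$ for each $k\in\{j-1,j\}\cap[n-1]$. Then the weights $w_{t,(i,j)}=\rho_{t,j}/(8a_{ij})$ are admissible.
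\end{lemma}

\noindent\textbf{Using the Exits.} If $q_{\min}>0$, take $\rho_{t,j}=q_{\min}$. The weights are constant, and
\[
\sum_e\frac1{w_e}\le\frac{16}{q_{\min}}\sum_{i\ne j}a_{ij}\le\frac{32\mu_1P}{q_{\min}} .
\]
By Lemmas~\ref{lem:charge} and~\ref{lem:solve}, the regret is at most $R(32\mu_1P/q_{\min})$.

\smallskip\noindent\textbf{Using the Bonuses.} Now let $\eps>0$ and $\lambda=\min\{\sum_i\mu_i,L\}$. We must show that the regret is at most $R(15000\lambda P/\eps)$. Define
\[
U_j=\sum_{t=1}^T\theta_{t,j}\sum_{i=1}^n\frac{V_{t+1,(i,j)}-V_{t,(i,j)}}{a_{ij}},\qquad U=\sum_{j=1}^nU_j .
\]
Lemma~\ref{lem:misplace} applies with $\rho_{t,j}=\eps\theta_{t,j}/3$, so Lemma~\ref{lem:charge} gives
\begin{equation}\label{eq:U}
\E[U]\le24Z/\eps .
\end{equation}

Write $B_j=B_{T+1,j}$, so that $B=\sum_jB_j$. A position that ends with a large barrier weight must have held a large share of the bonus while much of that weight built up. The next lemma makes this precise.

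\begin{lemma}[Bonuses Follow the Uncertainty]\label{lem:follow}
On every sample path, $B_j\le16n+(16\,\Gamma_jU_jB/L)^{1/3}$ for all $j$.
\end{lemma}

We apply it only to positions that matter within the horizon. Let $m$ be the smallest index with $\mu_1+\dots+\mu_m\ge L$, and let $m=n$ if there is none.

\begin{lemma}[Upper Positions]\label{lem:upper}
The quantity $\Gamma=\big(\sum_{j\le m}\sqrt{\Gamma_j}\big)^2$ is at most $32\lambda P$.
\end{lemma}

\begin{lemma}[Lower Positions]\label{lem:deep}
$\E\sum_{j>m}B_j\le4n(n-m)+\sqrt{48\lambda PZ/(\eps L)}$.
\end{lemma}

H\"older's inequality gives $\sum_{j\le m}(\Gamma_jU_j)^{1/3}\le(\Gamma U)^{1/3}$. Sum Lemma~\ref{lem:follow} over $j\le m$, and use $(By^2)^{1/3}\le(B+2y)/3$ with $y=4\sqrt{\Gamma U/L}$. This yields
\[
B\le16nm+\frac B3+\frac83\sqrt{\frac{\Gamma U}L}+\sum_{j>m}B_j .
\]
Rearrange and take expectations. By Jensen's inequality, \eqref{eq:U}, and Lemmas~\ref{lem:upper} and~\ref{lem:deep},
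\[
\E[B]\le24n^2+\Big(4\sqrt{32\cdot24}+\tfrac32\sqrt{48}\Big)\sqrt{\frac{\lambda PZ}{\eps L}} .
\]
The square of the constant in parentheses is $14700$. Every gap is at most $\mu_1\le\lambda$, so $\lambda P\ge\binom n2\ge n^2/4$. Therefore $\E[B]\le4H+\sqrt{HZ/L}$ for $H=15000\lambda P/\eps$, and Lemma~\ref{lem:solve} completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

A platform can hold the marginal cost of a fake user to about two clicks, and it cannot do better. This figure does not depend on the number of products, their gaps, the horizon, or how patient customers are. The design that achieves it rewards clicks and draws no conclusion from their absence, so a fake user cannot affect many scores at once.

Several questions remain. We have not shown that the logarithmic term in Theorem~\ref{thm:crab} is optimal. When $\kappa_1$ is large, it exceeds the term that FAR attains with a known budget, and we do not know whether $O(F+P\log(nT))$ is possible for all exit probabilities. We have not optimized the other constants or tested the algorithms numerically. Finally, our accounting relies on one click per visit, and models with several clicks would need a different argument.

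\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The claim is trivial for $F=0$, so let $F\ge1$. Put $\tau=\lfloor F/(\frac12+2\eta)\rfloor$ and $\tau_0=\lceil\eta\tau\rceil$. Then $1\le\tau_0\le\tau\le T$.

First consider an attack on $\mathcal I$ that ignores the budget. Each of the first $\tau$ users is fake independently with probability $\frac12+\eta$. A fake user clicks on product two if it is first, and otherwise exits after position one. When product one is first, it is clicked exactly if the user is real. When product two is first, it is clicked exactly if the user is fake. So during these rounds the observations have the same law as in $\mathcal I'$ without fake users. Let $K$ count the rounds among them with product one first. Each such round costs $2\eta$ in $\mathcal I'$, so $\E[K]\le r/(2\eta)$.

The actual attack is the same, except that it stops for good in two cases: when $F$ fake users have been sent, and after round $\tau_0$ if product two has never been first. It respects the budget. Under the natural coupling, the two attacks agree unless $K\ge\tau_0$ or the first attack uses more than $F\ge(\frac12+2\eta)\tau$ fake users. By the Markov and Chebyshev inequalities, these events have probability at most $r/(2\eta^2\tau)$ and $1/(4\eta^2\tau)$.

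A real click requires product one to be first. So the algorithm's expected number of real clicks is at most
\[
\frac r{2\eta}+\tau\Big(\frac r{2\eta^2\tau}+\frac1{4\eta^2\tau}\Big)+(T-\tau)\le T-\tau+\frac{r+1}{\eta^2}.
\]
If $\pi^\star$ is always shown, every user after round $\tau_0$ is real and clicks. The regret is therefore at least $\tau-\tau_0-(r+1)/\eta^2$. Since $\tau\ge2F(1-4\eta)-1$, we have $\tau-\tau_0\ge(1-\eta)\tau-1\ge(2-10\eta)F-2$. As $2\le1/\eta^2$, the bound follows.

For the last claim, choose $\eta$ with $2-10\eta>c$. A guarantee of $cF+o(T)$ forces $r=o(T)$, and $F=\lfloor T/2\rfloor$ then gives a contradiction for large $T$. \qed

\section{Proof of Statements in Section~\ref{sec:ccs}}\label{app:ccs}

\subsection{Proof of Lemma~\ref{lem:linear}}

\textbf{The Regret Is at Most $Z$.} For $e\in A^\star$, let $s_{t,e}=g_{t,e}-c_t(e,A^\star)$. By \eqref{eq:C1}, $s_{t,e}\ge0$. Since $\langle g_t,x_t\rangle=\E[W_t(A_t)\mid\cF_t]$,
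\begin{equation}\label{eq:slack}
\langle g_t,x^\star-x_t\rangle=\sum_{e\in A^\star}s_{t,e}+\E[W_t(A^\star)-W_t(A_t)\mid\cF_t].
\end{equation}
Together with \eqref{eq:C2}, this shows that \eqref{eq:regret} is at most $Z$.

\smallskip\noindent\textbf{A Bound on Every Sample Path.} Let $\hat g_t=G_{t+1}-G_t$. Define
\[
b(z)=-\log\big(z(1-z)\big),\qquad\psi_t(x)=\sum_e\gamma_{t,e}\,b(x_e),\qquad\Phi_t=\max_{x\in\cX}\{\langle G_t,x\rangle-\psi_t(x)\}.
\]
The function $b$ is positive, strictly convex, and infinite at $0$ and $1$, while $\psi_t(x^\circ)$ is finite. So the maximizer $x_t$ exists, is unique, and lies in $(0,1)^\cE$. We claim that
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t-\langle\hat g_t,x_t\rangle\le8\sum_e\frac{V_{t+1,e}-V_{t,e}}{\gamma_{t,e}} .
\end{equation}
Both sides vanish if no credit is given. Otherwise write $r=r_t\le2$, $y=x_{t,e_t}$, and $\gamma=\gamma_{t,e_t}\ge4$. The Bregman divergence of $b$ is
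\[
\delta(z,y)=h\Big(\frac zy\Big)+h\Big(\frac{1-z}{1-y}\Big),\qquad h(v)=v-1-\log v\ge0 .
\]
First-order optimality of $x_t$ gives $\langle G_t,x\rangle-\psi_t(x)\le\Phi_t-\sum_e\gamma_{t,e}\,\delta(x_e,x_{t,e})$ for all $x\in\cX$. Also $\psi_{t+1}\ge\psi_t$. So the left side of \eqref{eq:step} is at most
\[
\sup_{0<z<1}\Big\{\frac ry(z-y)-\gamma\,\delta(z,y)\Big\}.
\]
For $\sigma\le\frac12$ we have $\sup_{v>0}\{\sigma(v-1)-h(v)\}=-\sigma-\log(1-\sigma)\le\sigma^2$. There are two cases.
\begin{itemize}
\item If $y\le\frac12$, keep only the first term of $\delta$ and take $\sigma=r/\gamma\le\frac12$. The supremum is at most $r^2/\gamma\le8(1-y)/\gamma$.
\item If $y>\frac12$, keep only the second term and take $\sigma=-r(1-y)/(\gamma y)$. The supremum is at most $r^2(1-y)^2/(\gamma y^2)\le8(1-y)/\gamma$, because $(1-y)/y^2\le2$.
\end{itemize}
This proves \eqref{eq:step}.

A counter grows by at most one per round, so $\gamma_{t,e}\ge\sqrt{V_{t+1,e}/L}$. Hence
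\[
\sum_t\frac{V_{t+1,e}-V_{t,e}}{\gamma_{t,e}}\le2\sqrt L\sum_t\big(\sqrt{V_{t+1,e}}-\sqrt{V_{t,e}}\big)\le2L\,\gamma_{T+1,e}.
\]
Since $\Phi_1\le0$, summing \eqref{eq:step} gives $\Phi_{T+1}\le\sum_t\langle\hat g_t,x_t\rangle+16LB$.

Let $u=(1-\frac1T)x^\star+\frac1Tx^\circ\in\cX$. Both $u_e$ and $1-u_e$ are at least $1/(nT)$, and one of them is at least $\frac12$, so $b(u_e)\le L$. Thus $\Phi_{T+1}\ge\langle G_{T+1},u\rangle-LB$, and
\begin{equation}\label{eq:path}
\sum_{t=1}^T\langle\hat g_t,u-x_t\rangle\le17LB .
\end{equation}

\noindent\textbf{Taking Expectations.} We always have $\hat g_t\ge0$, and $\langle\hat g_t,x_t\rangle$ equals the credit given in round $t$. So whatever a fake user does, her round contributes at least $-(1+\eps)$ to the left side of \eqref{eq:path}.

In a real round, $\E[\hat g_t\mid\cF_t]=g_t$, because the display is drawn after the attacker's decision. Since $0\le g_{t,e}\le2$, we have $\langle g_t,u\rangle\ge\langle g_t,x^\star\rangle-2|\cE|/T$. Taking expectations in \eqref{eq:path} therefore gives
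\[
Z\le(2+\eps)F+1+2|\cE|+17L\,\E[B].
\]
Finally, $1+2|\cE|\le4|\cE|\le LB$. \qed

\subsection{Proof of Lemma~\ref{lem:charge}}

A fake round changes at most one counter, by at most one. So fake rounds contribute at most $F$ in total.

Condition on $\cF_t$ in a real round. Credits are at least one, so $e$ is credited with probability at most $x_{t,e}g_{t,e}$. The expected growth of its counter is then at most $x_{t,e}(1-x_{t,e})g_{t,e}$. For $e\notin A^\star$, this is at most
\[
x_{t,e}g_{t,e}=\E[c_t(e,A_t)\,\ind(e\in A_t)\mid\cF_t].
\]
For $e\in A^\star$, it is at most
\[
(1-x_{t,e})\big(c_t(e,A^\star)+s_{t,e}\big)\le\E[c_t(e,A^\star)\,\ind(e\notin A_t)\mid\cF_t]+s_{t,e}.
\]
Multiply by $w_{t,e}\le1$ and sum over $e$. By \eqref{eq:adm} and \eqref{eq:slack}, the round contributes at most $\langle g_t,x^\star-x_t\rangle+1/T$. Summing over the rounds proves the first claim.

For the second, $w_e\le1$ gives $|\cE'|\le H$. We have $\gamma_{T+1,e}\le4+\sqrt{V_{T+1,e}/L}$. By the Cauchy--Schwarz and Jensen inequalities,
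\[
\E\sum_{e\in\cE'}\sqrt{V_{T+1,e}}\le\Big(H\cdot\E\sum_{e\in\cE'}w_eV_{T+1,e}\Big)^{1/2}\le\sqrt{HZ},
\]
and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}

Since $\sum_eV_{T+1,e}\le T$, we have $B\le4|\cE|+\sqrt{|\cE|T/L}$. By Lemma~\ref{lem:linear}, the regret is at most $(2+\eps)F+72|\cE|L+18\sqrt{|\cE|TL}$. This gives the first claim if $|\cE|L\le T$. Otherwise the claim holds because the regret is at most $T$.

For the second claim, Lemma~\ref{lem:linear} gives $Z\le\alpha+\xi\sqrt Z$ with $\alpha=(2+\eps)F+72HL$ and $\xi=18\sqrt{HL}$. Hence $\sqrt Z\le\xi+\sqrt\alpha$, and
\[
Z\le\alpha+\xi^2+\xi\sqrt\alpha\le(2+\eps)F+18\sqrt{3FHL}+\big(396+18\sqrt{72}\big)HL\le R(H).
\]
The regret is at most $Z$ by Lemma~\ref{lem:linear}. \qed

\section{Proof of Statements in Section~\ref{sec:crab}}\label{app:crab}

\subsection{Proof of Lemma~\ref{lem:misplace}}

Fix $\pi$ and let $S_k=\{\pi(1),\dots,\pi(k)\}$. Let $l\in S_k$ and $l'\notin S_k$. Replacing $l$ by $l'$ gives a set whose value of $N$ is still at least $N_k(\pi^\star)$. Therefore
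\begin{equation}\label{eq:exchange}
D_k(\pi)\ge Q_k\,N(S_k\setminus\{l\})\,(\mu_{l'}-\mu_l).
\end{equation}
Suppose $\pi(j)=i\ne j$.
\begin{itemize}
\item If $i>j$, put $k=j$. Some $l'\le j$ is missing from $S_j$. Apply \eqref{eq:exchange} with $l=i$.
\item If $i<j$, put $k=j-1$. Since $i\notin S_{j-1}$, this set contains some $l\ge j$. Apply \eqref{eq:exchange} with $l'=i$, and use $Q_{j-1}\ge Q_j$ and $N(S_{j-1}\setminus\{l\})\ge N(S_{j-1})$.
\end{itemize}
In both cases $k\in[n-1]$ and $D_k(\pi)\ge Q_jN_{j-1}(\pi)\,|\mu_i-\mu_j|$. It follows that $c_t((i,j),\pi)$ and $c_t((j,j),\pi^\star)$ are each at most
\[
2Q_jN_{j-1}(\pi)\max(\mu_i,\mu_j)\le2a_{ij}D_k(\pi)\le2a_{jj}D_k(\pi).
\]
So position $j$ contributes at most $\rho_{t,j}D_k(\pi)/2\le(q_k+\omega_{t,k})D_k(\pi)/2$ to the left side of \eqref{eq:adm}. Positions with $\pi(j)=j$ contribute nothing, and each $k$ arises from at most two positions. The claim follows from \eqref{eq:Wgap}. \qed

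\subsection{Proof of Lemma~\ref{lem:follow}}

We may assume $B_j>16n$. Let $s\le T+1$ be the first index with $B_{s,j}\ge B_j/4$. We have $B_{1,j}=4n<B_j/4$, and one round increases $B_{t,j}$ by at most one. Hence $B_{s,j}\le B_j/4+1\le B_j/2$.

Put $v_i=V_{T+1,(i,j)}-V_{s,(i,j)}$. By subadditivity of the square root and the Cauchy--Schwarz inequality,
\[
\frac{B_j}2\le B_j-B_{s,j}\le\sum_i\sqrt{\frac{v_i}L}\le\Big(\frac{\Gamma_j}L\sum_i\frac{v_i}{a_{ij}}\Big)^{1/2}.
\]
Barrier weights never decrease, so $\theta_{t,j}\ge B_j/(4B)$ for all $t\ge s$. Thus
\[
U_j\ge\frac{B_j}{4B}\sum_i\frac{v_i}{a_{ij}}\ge\frac{B_j^3\,L}{16\,\Gamma_jB},
\]
which rearranges to $B_j\le(16\,\Gamma_jU_jB/L)^{1/3}$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $P_j=\sum_{i\ne j}1/|\mu_i-\mu_j|$, so that $\sum_jP_j=2P$. We have $a_{ij}=\mu_j/(\mu_j-\mu_i)$ for $i>j$, and $a_{ij}=1+\mu_j/(\mu_i-\mu_j)$ for $i<j$. Therefore
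\[
\Gamma_j\le2\sum_{i\ne j}a_{ij}=2(j-1)+2\mu_jP_j .
\]
Each $i>j$ contributes at least one to $\mu_jP_j$, so $\mu_jP_j\ge n-j$. Hence
\[
\sum_{j\le m}\sqrt{j-1}=\sum_{j\le m}\sqrt{m-j}\le\sum_{j\le m}\sqrt{\mu_jP_j}.
\]
It follows that $\sum_{j\le m}\sqrt{\Gamma_j}\le2\sqrt2\sum_{j\le m}\sqrt{\mu_jP_j}$. By the Cauchy--Schwarz inequality, $\Gamma\le16P\sum_{j\le m}\mu_j$. By the choice of $m$, the last sum is at most $\min\{\sum_i\mu_i,L+1\}\le2\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:deep}}

There is nothing to prove if $m=n$. Otherwise $\lambda=L$, and $N_k(\pi^\star)\le e^{-L}=1/(2nT)$ for all $k\ge m$. Set $w_{(i,j)}=\eps(j-m)/(6n)$ for $j>m$, and $w_{(i,j)}=0$ for $j\le m$.

Credits are at most two, and $\sum_{j>k}p_j(\pi)\le Q_kN_k(\pi)$ for every ranking. So the left side of \eqref{eq:adm} is at most
\begin{align*}
\frac\eps{3n}\sum_{j>m}(j-m)\big(p_j(\pi)+p_j(\pi^\star)\big)
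&=\frac\eps{3n}\sum_{k=m}^{n-1}\sum_{j>k}\big(p_j(\pi)+p_j(\pi^\star)\big)\\
&\le\frac\eps{3n}\sum_{k=m}^{n-1}\Big(D_k(\pi)+\frac1{nT}\Big)\le\sum_{k=1}^{n-1}\omega_{t,k}D_k(\pi)+\frac1T .
\end{align*}
By \eqref{eq:Wgap}, the weights are admissible. Using $1+\log n\le2L$ and $n^2\le4P$,
\[
\sum_{j>m}\sum_i\frac1{w_{(i,j)}}\le\frac{6n^2(1+\log n)}\eps\le\frac{48\lambda P}\eps .
\]
Apply the second part of Lemma~\ref{lem:charge} with $\cE'=\{(i,j):j>m\}$. \qed

\end{document}
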